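# Near-Optimal Convergence for Minimizing a Maximum of Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst-case training objectives are maxima of smooth losses. A first-order method sees such an objective through its value and one subgradient, and is not told which loss produced them. Bundle methods can exploit the hidden smoothness, but their guarantees multiply the smooth convergence rate by the number of losses $N$.

In this paper we determine the optimal dependence on $N$, up to logarithmic factors. For a maximum of $N$ convex $L$-smooth losses with a minimizer of norm at most $R$, a deterministic method called ProxCut reaches accuracy $\epsilon$ with $\tilde O(N+\sqrt{NLR^2/\epsilon})$ oracle calls, in any dimension. We prove a matching lower bound for randomized methods. When loss values can be inspected before a gradient is requested, the same number of individual gradients suffices for distributionally robust optimization over any uncertainty set.

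## 1 Introduction

Training a model to do well on its worst example or its worst group leads to objectives of the form $F(x)=\max_{i\le N}f_i(x)$. Even when every loss is convex and $L$-smooth, $F$ is not smooth. The classical guarantee is then $O(G^2R^2/\epsilon^2)$ subgradient steps, where $G$ is the Lipschitz constant and $R$ bounds the distance to a minimizer [16]. A single smooth loss needs only $O(\sqrt\kappa)$ steps, where $\kappa=LR^2/\epsilon$ [17].

Recent work shows that smooth rates can be recovered from values and subgradients of $F$ alone [13, 22]. To our knowledge, all such guarantees pay a factor of at least $N$ over the smooth rate. It has remained open whether this factor is necessary for a maximum of smooth convex functions.

In this paper we show that the right factor is $\sqrt N$. We first analyze the center-of-gravity method with volume replaced by a narrow Gaussian measure. For this method the cost of the kinks and the cost of the curvature *add*, giving $\tilde O(N+\kappa)$ calls. Proximal acceleration then balances the two terms.

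Our contributions are the following:

- We introduce ProxCut, which minimizes $F$ with $\tilde O(N+\sqrt{N\kappa})$ black-box calls.
- We show that $\tilde O(N+\sqrt{N\kappa})$ individual gradients suffice for every distributionally robust objective, if all loss values are available at each query.
- We prove matching lower bounds. For $G$-Lipschitz losses the complexity is $\tilde\Theta(\min\{G^2R^2/\epsilon^2,\ N+\sqrt{N\kappa}\})$.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 analyzes Gaussian cutting planes, and Section 5 accelerates them. Section 6 proves the lower bound and Section 7 concludes.

## 2 Related Work

### 2.1 Piecewise Smooth Optimization

Han and Lewis [9] and Davis and Jiang [4] obtain local linear or nearly linear convergence for structured nonsmooth functions. The closest work is on global guarantees with unknown pieces. Under quadratic growth with modulus $\mu$, Zhang and Sra [22] give a bundle-level method that needs $O(N(L/\mu)\log(1/\epsilon))$ calls. Lin and Zhang [13] accelerate the dependence on $L/\mu$ to its square root. To our knowledge, their leading term is still linear in $N$.

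Our bound under quadratic growth is $\tilde O(N+\sqrt{NL/\mu})$, with more logarithmic factors. These papers allow constraints and require smoothness only between points of the same piece. We treat unconstrained problems whose pieces are smooth on the whole space.

### 2.2 Finite Sums and Robust Objectives

Nesterov's minimax method [17, Section 2.3] uses all $N$ gradients in each of $O(\sqrt\kappa)$ steps. Carmon et al. [3] need $\tilde O(N\kappa^{1/3}+G^2R^2/\epsilon^2)$ evaluations of individual losses and gradients. If values and gradients are charged alike, roughly $N\kappa^{1/3}+\sqrt{N\kappa}$ evaluations are necessary [2]. For the average loss in that model, Woodworth and Srebro [21] show that the complexity is $\tilde\Theta(N+\sqrt{N\kappa})$ for randomized methods and $\Theta(N\sqrt\kappa)$ for deterministic ones.

Our results show that neither the term $N\kappa^{1/3}$ nor the price of determinism has to be paid in gradients. Additional loss values can replace both.

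### 2.3 Cutting Planes and Acceleration

The center-of-gravity method is due to Levin and Newman [11], and Bertsimas and Vempala [1] implement it by sampling. Centroids of log-concave distributions have been used in learning [6]. Bounding a Gaussian mass by a shift term and a small-ball term is standard in Bayesian nonparametrics [20]. Our outer loop is Güler's accelerated proximal point method [7], tuned as in [5, 12]. Our lower bound uses local smoothing [8] and random rotations [21].

The new ingredient is a dimension-free lower bound on the Gaussian mass that survives the cuts of a maximum of smooth functions.

## 3 Background

### 3.1 Objectives and Oracles

Let $f_1,\dots,f_N:\mathbb R^d\to\mathbb R$ be convex with $L$-Lipschitz gradients and $\|\nabla f_i(0)\|\le G$. Norms are Euclidean. For a nonempty compact convex subset $Q$ of the probability simplex, define
$$F_Q(x)=\max_{q\in Q}\sum_{i=1}^N q_if_i(x).$$
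The whole simplex gives the maximum loss. Other choices give the average loss, conditional value at risk, and robustness over divergence balls.

We assume that the objective has a minimizer $x^*$ with $\|x^*\|\le R$, and write $F^*$ for its value. The method knows $N,L,G,R$ and must return a point of value at most $F^*+\epsilon$. We set
$$\kappa=\frac{LR^2}{\epsilon},\qquad \Lambda=\ln\Big(3N\Big(1+\frac{GR+LR^2}{\epsilon}\Big)\Big).$$
The notation $\tilde O$ hides powers of $\Lambda$. We consider two oracles:

- The **black-box oracle** returns $F_Q(x)$ and an arbitrary subgradient. The method need not know $Q$.
- The **selective oracle** returns $f_1(x),\dots,f_N(x)$. The method, which knows $Q$, may then request $\nabla f_i(x)$ for one index $i$.

One function class will cover both.

**Definition 1.** A function $F$ is an *$(N,L,G)$-envelope* if $F(x)=\max_{a\in A}f_a(x)$, where

- each $f_a$ is convex and $L$-smooth with $\|\nabla f_a(0)\|\le G$, and
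- for each $x$, the vectors $\{\nabla f_a(x):a\in A\}$ span at most $N$ dimensions.

Its oracle returns $F(x)$ and $\nabla f_a(x)$ for some maximizer $a$, without revealing $a$.

Taking $A=Q$ shows that $F_Q$ is an envelope. Every subgradient of $F_Q$ is a permitted answer, by Danskin's theorem.

### 3.2 Standard Inequalities

We use three published facts.

**Fact 1** [17, Theorem 2.1.5]. If $f$ is convex and $M$-smooth on $\mathbb R^d$, then for all $x,u$,
$$\langle\nabla f(x),x-u\rangle\ge f(x)-f(u)+\frac{\|\nabla f(x)-\nabla f(u)\|^2}{2M}.$$

**Fact 2** (Grünbaum's inequality [14, Lemma 5.12]). Under a log-concave probability density, every halfspace containing the mean has probability at least $1/e$.

**Fact 3** (Šidák's inequality [19]). If $(Z_1,\dots,Z_T)$ is a centered Gaussian vector, then $\Pr(|Z_j|\le c_j\text{ for all }j)\ge\prod_j\Pr(|Z_j|\le c_j)$.

## 4 Convergence of Gaussian Cutting Planes

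Algorithm 1 minimizes a convex function $P$ by repeatedly querying the mean of a Gaussian distribution conditioned on the earlier cuts.

> **Algorithm 1:** GaussCut$(P,y,\sigma^2,T)$
>
> 1. Let $\pi=\mathcal N(y,\sigma^2I)$ and $C_0=\mathbb R^d$.
> 2. For $j=1,\dots,T$:
>    - Let $x_j$ be the mean of $\pi$ conditioned on $C_{j-1}$.
>    - Query $P(x_j)$ and a subgradient $g_j$. If $g_j=0$, return $x_j$.
>    - Set $C_j=C_{j-1}\cap\{z:\langle g_j,z-x_j\rangle\le0\}$.
> 3. Return the $x_j$ with the smallest value.

By Fact 2, each cut keeps between a $1/e$ and a $1-1/e$ fraction of the mass. In particular, every mean is well defined.

### 4.1 Convergence Rate Analysis

**Theorem 1.** *Fix a point $u$, an integer $m\ge1$, numbers $M,H>0$, and a subspace $W$ of dimension at most $m$. Suppose that for every oracle answer $(P(x),g)$ there is an $h\in W$ with $\|h\|\le H$ and*
$$\langle g,x-u\rangle\ge P(x)-P(u)+\frac{\|g-h\|^2}{2M}.\tag{1}$$
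*Let $\Delta>0$, $\sigma^2=\Delta/(9M)$, and*
$$T\ge\frac{12M\|u-y\|^2}{\Delta}+3m\ln\Big(3\sqrt m\Big(1+\frac H{\sqrt{M\Delta}}\Big)\Big).\tag{2}$$
*Then Algorithm 1 returns a point of value at most $P(u)+\Delta$.*

*Proof.* Suppose not. Then all $T$ cuts are made and $P(x_j)>P(u)+\Delta$ for every $j$. Fix this run. Let $h_j$ be the vector in (1) for the $j$th answer, and put $r_j=g_j-h_j$. Then
$$\langle g_j,x_j-u\rangle>\Delta+\frac{\|r_j\|^2}{2M}.\tag{3}$$
Fact 2 gives $\pi(C_T)\le(1-1/e)^T$. We derive a conflicting lower bound.

Write $\xi=\xi_W+\xi_\perp$ for the decomposition of $\xi\in\mathbb R^d$ along $W$ and its orthogonal complement. Let $\eta=(1+H/\sqrt{M\Delta})^{-1}\le1$, and define the symmetric set
$$S=\{\xi:\ \|\xi_W\|\le\eta,\ \ |\langle r_j,\xi_\perp\rangle|\le2\|r_j\|\text{ for all }j\le T\}.$$
For $\xi\in S$,
$$
\begin{aligned}
\sigma\langle g_j,\xi\rangle
&=\sigma\langle h_j,\xi_W\rangle+\sigma\langle r_j,\xi_W\rangle+\sigma\langle r_j,\xi_\perp\rangle\\
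&\le\sigma H\eta+3\sigma\|r_j\|\\
&\le\frac\Delta3+\frac{9M\sigma^2}{2}+\frac{\|r_j\|^2}{2M}.
\end{aligned}
$$
The first line uses $h_j\in W$. The last uses $H\eta\le\sqrt{M\Delta}$ and the AM–GM inequality. Since $9M\sigma^2/2=\Delta/2$, comparison with (3) shows that $u+\sigma\xi$ satisfies every cut. Hence $u+\sigma S\subseteq C_T$.

Now let $\xi$ be standard Gaussian, so that $\xi_W$ and $\xi_\perp$ are independent. A standard normal variable lies in $[-2,2]$ with probability at least $0.95$. For $t\le1$, it lies in $[-t,t]$ with probability at least $t/3$. Apply the first bound with Fact 3, and the second to each coordinate of $\xi_W$:
$$\Pr(\xi\in S)\ge0.95^T\Big(\frac{\eta}{3\sqrt m}\Big)^m.$$
Let $\varphi$ be the standard Gaussian density and $v=(u-y)/\sigma$. By the symmetry of $S$,
$$\pi(u+\sigma S)=\int_S\varphi(\xi+v)\,d\xi=e^{-\|v\|^2/2}\int_S\varphi(\xi)\cosh\langle v,\xi\rangle\,d\xi\ge e^{-\|v\|^2/2}\Pr(\xi\in S).$$
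Compare the two bounds on $\pi(C_T)$. Since $\ln\big(0.95/(1-1/e)\big)>0.4$, we obtain
$$0.4\,T\le\frac{9M\|u-y\|^2}{2\Delta}+m\ln\frac{3\sqrt m}{\eta},$$
which contradicts (2). ∎

### 4.2 Discussion

Every envelope $P$ of convex $M$-smooth functions satisfies (1). If $g=\nabla f_a(x)$, take $h=\nabla f_a(u)$ and apply Fact 1, using $f_a(x)=P(x)$ and $f_a(u)\le P(u)$. Theorem 1 therefore already gives $\tilde O(N+\kappa)$ calls. The subspace $W$ appears only in the analysis, so the algorithm never needs to identify a piece.

The classical analysis of cutting planes bounds the measure of a sublevel set, which can be exponentially small in $d$. The proof above bounds the measure of the polyhedron $C_T$, which has at most $T$ facets. This is why the dimension disappears.

## 5 Improved Convergence with Proximal Acceleration

### 5.1 ProxCut

With a proximal term of strength $\lambda$, Theorem 1 lets us halve the error in $\tilde O(N+L/\lambda)$ calls. We can thus take $\lambda$ as small as about $L/N$ at no extra cost per proximal step. Algorithm 2 uses the parameters
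$$K=1+\Big\lfloor\sqrt{\frac{\kappa}{N\Lambda}}\Big\rfloor,\qquad\lambda=\frac{\epsilon K^2}{8R^2},\qquad\delta=\frac{\lambda R^2}{4K^4},\qquad M=L+\lambda,\qquad\bar G=G+3LR,$$
$$T=\Big\lceil\frac{48M}\lambda+3(N+1)\ln\Big(3\sqrt{N+1}\Big(1+\frac{46\bar GR}\epsilon\Big)\Big)\Big\rceil.$$

> **Algorithm 2:** ProxCut
>
> 1. Set $x_0=z_0=0$.
> 2. For $k=1,\dots,K$:
>    - Set $\theta_k=2/(k+1)$ and $y_k=(1-\theta_k)x_{k-1}+\theta_kz_{k-1}$.
>    - Let $P_k(x)=F(x)+\frac\lambda2\|x-y_k\|^2$. Set $x\gets y_k$ and $D\gets\bar G^2/(2\lambda)$.
>    - While $D>\delta$: set $x\gets$ GaussCut$(P_k,x,D/(18M),T)$, then $D\gets D/2$.
>    - Set $x_k=x$ and $z_k=z_{k-1}+(x_k-y_k)/\theta_k$.
> 3. Return $x_K$.

One call to the oracle of $F$ answers one call to the oracle of $P_k$.

### 5.2 Convergence Rate

**Theorem 2.** *Let $F$ be an $(N,L,G)$-envelope with a minimizer of norm at most $R$. Then ProxCut satisfies $F(x_K)\le F^*+\epsilon$, and its number of oracle calls is*
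$$O\big(N\Lambda^2+\sqrt{N\kappa}\,\Lambda^{3/2}\big).$$

*Proof.* Let $p_k$ minimize $P_k$. Define $E_0=\frac\lambda2\|x^*\|^2$ and
$$E_k=\frac{F(x_k)-F^*}{\theta_k^2}+\frac\lambda2\|z_k-x^*\|^2.$$
We prove $E_k\le2\lambda R^2$ by induction. Assume this for all indices below $k$.

*The iterates are bounded.* The hypothesis places $z_0,\dots,z_{k-1}$ within $2R$ of $x^*$. Since $x_j=(1-\theta_j)x_{j-1}+\theta_jz_j$, the same holds for $x_{k-1}$ and $y_k$. It also holds for $p_k$, because the proximal map is nonexpansive and fixes $x^*$. So all gradients $\nabla f_a$ at $y_k$ and at $p_k$ have norm at most $\bar G$. Strong convexity gives
$$P_k(y_k)-P_k(p_k)\le\frac{\bar G^2}{2\lambda},\qquad\lambda\|p_k-y_k\|\le\bar G.\tag{4}$$

*The inner loop is accurate.* The function $P_k$ is the maximum of the convex $M$-smooth functions $f_a+\frac\lambda2\|\cdot-y_k\|^2$. By Section 4.2, condition (1) holds at $u=p_k$ with
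$$h=\nabla f_a(p_k)+\lambda(p_k-y_k),\qquad m=N+1,\qquad H=2\bar G.$$
We claim that the loop maintains $P_k(x)-P_k(p_k)\le D$. This holds initially by (4). If it holds with $D>\delta$, then $\|x-p_k\|^2\le2D/\lambda$. For $\Delta=D/2$, the first term of (2) is therefore at most $48M/\lambda$. Also
$$M\Delta\ge\frac{\lambda\delta}2=\frac{\epsilon^2}{512R^2},$$
so $H/\sqrt{M\Delta}\le46\bar GR/\epsilon$. Thus $T$ satisfies (2), and Theorem 1 proves the claim. On exit,
$$P_k(x_k)\le P_k(p_k)+\delta,\qquad\frac\lambda2\|x_k-p_k\|^2\le\delta.\tag{5}$$

*The outer loop makes progress.* Put $\tau=1/(2K)$ and $w=(1-\theta_k)x_{k-1}+\theta_kx^*$. Then
$$
\begin{aligned}
F(x_k)&\le P_k(w)-\frac\lambda2\|w-p_k\|^2+\delta\\
&\le F(w)+\frac\lambda2\|w-y_k\|^2-(1-\tau)\frac\lambda2\|w-x_k\|^2+\frac\delta\tau.
\end{aligned}
$$
The first line follows from (5) and strong convexity. The second uses (5) and $\|a+b\|^2\ge(1-\tau)\|a\|^2-(1/\tau-1)\|b\|^2$.

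We have $w-y_k=\theta_k(x^*-z_{k-1})$ and $w-x_k=\theta_k(x^*-z_k)$. Bound $F(w)$ by convexity, subtract $F^*$, and divide by $\theta_k^2$. The coefficient $(1-\theta_k)/\theta_k^2$ is zero for $k=1$ and at most $1/\theta_{k-1}^2$ otherwise. Since $1/\theta_k\le K$,
$$(1-\tau)E_k\le E_{k-1}+2K^3\delta.$$
The same inequality holds at all earlier indices, and $(1-\tau)^K\ge1/2$. Hence $E_k\le2(E_0+2K^4\delta)\le2\lambda R^2$, which completes the induction. In particular,
$$F(x_K)-F^*\le\frac{8\lambda R^2}{(K+1)^2}\le\epsilon.$$

*Counting calls.* Each inner loop has $O(\Lambda)$ stages, because $\bar G^2/(2\lambda\delta)=128(\bar GR/\epsilon)^2$. Since $L/\lambda=8\kappa/K^2\le8N\Lambda$, we have $T=O(N\Lambda)$. The total is $O(KN\Lambda^2)$. ∎

For example, when $\kappa=N$, a bound of the form $N\sqrt\kappa$ is $N^{3/2}$, whereas Theorem 2 gives $\tilde O(N)$.

### 5.3 One Gradient per Query

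A subgradient of $F_Q$ can involve all $N$ losses. We can avoid computing it by adding one variable per loss.

**Theorem 3.** *For every $Q$, a deterministic method minimizes $F_Q$ to accuracy $\epsilon$ with $O(N\Lambda^2+\sqrt{N\kappa}\,\Lambda^{3/2})$ calls to the selective oracle.*

*Proof.* Query the origin once. Put $c=\sqrt N(G+LR)$ and $s_i(v)=f_i(0)+cv_i$ for $v\in\mathbb R^N$. Define
$$\tilde F(x,v)=\max_{q\in Q}\langle q,s(v)\rangle+\max_{i\le N}\big(f_i(x)-s_i(v)\big).$$
Each $q$ is a probability vector, so $\tilde F(x,v)\ge F_Q(x)$. Equality holds when $s_i(v)=f_i(x)$ for all $i$. Since $|f_i(x^*)-f_i(0)|\le(G+LR)R$, the function $\tilde F$ attains its minimum $F^*$ at a point of norm at most $\sqrt2R$.

Moreover, $\tilde F$ is the maximum over $(q,i)$ of the convex $L$-smooth functions $f_i(x)+\langle q-e_i,s(v)\rangle$. Their gradients at any point are $(\nabla f_i(x),c(q-e_i))$, which span at most $2N$ dimensions. So $\tilde F$ is a $(2N,L,G+2c)$-envelope, and its oracle requires one selective call. Apply Theorem 2 and return the $x$-component. ∎

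### 5.4 Quadratic Growth and Nonconvex Pieces

**Corollary 4.** *Suppose that an $(N,L,G)$-envelope satisfies $F(x)-F^*\ge\frac\mu2\operatorname{dist}(x,\arg\min F)^2$ for a known $\mu>0$. Then $O(N+\sqrt{NL/\mu})$ calls suffice, up to a factor polylogarithmic in $N$, $L/\mu$ and $G^2/(\mu\epsilon)$.*

*Proof.* Convexity and the growth condition give $F(0)-F^*\le2G^2/\mu$. Given a point with error at most $D$, run ProxCut with that point as the origin, radius $\sqrt{2D/\mu}$, and accuracy $D/2$. This run has $\kappa=4L/\mu$. Halve $D$ and repeat.

Each run moves by at most three times its radius, so all origins stay within $O(G/\mu)$ of zero. The gradient bound $O(G(1+L/\mu))$ is therefore valid for every run. ∎

**Corollary 5.** *Let $F$ be convex with a minimizer of norm at most $R$. Let $f_1,\dots,f_N$ be $L$-smooth, possibly nonconvex, with $\|\nabla f_i(0)\|\le G$. Suppose every subgradient returned at $x$ is a convex combination of the $\nabla f_i(x)$. Then $\tilde O(N+N^{3/4}\sqrt\kappa)$ calls suffice.*

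*Proof.* Let $f_a$ range over convex combinations of the $f_i$. The proof of Theorem 2 used their convexity only to obtain (1). With the same $h$, smoothness gives $\|g-h\|\le(L+\lambda)\|x-p_k\|$. Strong convexity of $P_k$ gives
$$\langle g,x-p_k\rangle\ge P_k(x)-P_k(p_k)+\frac\lambda2\|x-p_k\|^2.$$
Thus (1) holds with $M=(L+\lambda)^2/\lambda\ge\lambda$. Use this $M$ and $K=1+\lfloor\sqrt\kappa/(N\Lambda)^{1/4}\rfloor$. Again $T=O(N\Lambda)$, and the total is $O(KN\Lambda^2)$. ∎

The subgradient hypothesis holds whenever $F(x)\in\{f_1(x),\dots,f_N(x)\}$ for all $x$ [18, Section 4.3].

### 5.5 Efficiency

Our theorems count oracle calls and take the means in Algorithm 1 to be exact. The $j$th mean lies in $y+\operatorname{span}(g_1,\dots,g_{j-1})$, so it is an integral in fewer than $T$ dimensions.

With larger constants in (2), Theorem 1 needs only that each cut remove a quarter of the mass. This permits approximate means, such as those obtained by log-concave sampling [1, 14]. We do not analyze the resulting running time.

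## 6 Optimality of the Convergence Rate

### 6.1 Lower Bound

For the maximum loss, one selective call simulates one black-box call. It is therefore enough to treat the selective oracle. We charge only for gradients.

**Theorem 6.** *There is a universal $c>0$ with the following property. Let $\kappa\ge5$ and $GR\ge15\epsilon$, and let $Q$ contain the uniform distribution. Fix any integer $T_0$, and let $d$ be sufficiently large. Consider a randomized method that makes at most $T_0$ selective calls and requests at most*
$$c\min\{G^2R^2/\epsilon^2,\ N+\sqrt{N\kappa}\}$$
*gradients. Then there are convex, $G$-Lipschitz, $L$-smooth losses, with $\|x^*\|\le R$, on which its error exceeds $\epsilon$ with probability at least $3/4$.*

*Proof.* Rescale so that $R=1$, and put $B=(G/(15\epsilon))^2\ge1$. We draw a random instance, so we may fix the method's random bits. We treat its output as a final query.

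The losses have $n\le N$ types. Type $i$ has vectors $u_{i,1},\dots,u_{i,J}$, and all $nJ$ vectors form a uniformly random orthonormal system. Set
$$b=(nJ)^{-1/2},\qquad\beta=5\epsilon/b,\qquad\gamma=b/(4J),\qquad x^*=-b\sum_{i,t}u_{i,t}.$$
We will have $nJ\le B$, so that $3\beta\le G$. In both constructions below, each loss value depends only on $\|x\|$ and the products $\langle u_{i,t},x\rangle$. We show that $nJ/2$ gradients do not suffice.

*Hidden vectors stay hidden.* Consider a simulated run in which each query discloses all products $\langle u_{i,t},x\rangle$. A gradient request for type $i$ also discloses the first hidden vector of that type, if one remains. The answers given to the method are computed from this transcript.

Let $V$ be the span of the queries and disclosed vectors, and let
$$\alpha=\sum_{u\text{ hidden}}\|\Pi_Vu\|^2.$$
Given the transcript, the law of the system is invariant under orthogonal maps that fix $V$ pointwise. This follows by induction, since such maps preserve every observation.

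A query adds to $V$ at most one unit vector orthogonal to it, and this vector is determined by the transcript. By invariance, the query increases $\alpha$ by at most $nJ/(d-\dim V)$ in expectation.

Disclosing a vector $u'$ cannot increase $\alpha$. If it adds a unit vector $e\perp V$, then $\langle u',e\rangle^2=1-\|\Pi_Vu'\|^2$. By Bessel's inequality, the other vectors together gain at most $\|\Pi_Vu'\|^2$. This is exactly the term that leaves the sum.

By Markov's inequality, for large $d$ we therefore have, with probability at least $3/4$,
$$\sqrt\alpha\le\gamma/12\quad\text{throughout the run.}\tag{6}$$
Assume (6) from now on.

*Case 1: $N\le B$ and $\kappa\ge240N$.* Take $n=N$ and $J=\lfloor\min\{\sqrt{\kappa/(240N)},\,B/N\}\rfloor$. With $\rho=\gamma/12$, define
$$h_i(x)=\max\Big\{-b,\ \ 3(\|x\|-1)-b,\ \ \max_{t\le J}\big(\langle u_{i,t},x\rangle-t\gamma\big)\Big\},$$
$$f_i(x)=\beta\min_z\Big(h_i(z)+\frac{\|z-x\|^2}{2\rho}\Big).$$
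Each $h_i$ is convex and $3$-Lipschitz. Standard properties of the Moreau envelope [15] show that $f_i$ is convex and $3\beta$-Lipschitz, with smoothness $\beta/\rho=240\epsilon NJ^2\le L$. They also give $f_i\ge\beta(h_i-9\rho/2)$.

The minimizing $z$ lies within $3\rho$ of $x$. Hence $\nabla f_i(x)$ is unchanged if we replace $h_i$ by a convex $3$-Lipschitz function that agrees with it on this ball. Every $f_i$ attains its minimum $-\beta b$ at $x^*$, so $F^*=-\beta b$.

The simulation answers a gradient request by deleting from $h_i$ the terms whose vectors are still hidden. We check that this answer is correct.

- If $\|x\|>3$, the radial term is maximal on the whole ball.
- If $\|x\|\le3$, then (6) gives $|\langle u,x\rangle|\le\gamma/4$ for every $u$ that was hidden at the time of the query. On the ball, $|\langle u,z\rangle|\le\gamma/2$. The newly disclosed term therefore dominates all later terms.

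So the simulated and real runs coincide.

After at most $NJ/2$ requests, at least half of the types have a hidden vector. For each such type, the output $x$ satisfies $h_i(x)\ge-J\gamma-\gamma/4$. Hence
$$f_i(x)\ge-\beta(J+1)\gamma\ge-\beta b/2.$$
Since $F_Q$ is at least the average loss, the error is at least $\beta b/4>\epsilon$.

*Case 2: otherwise.* Take $J=1$ and $n=\min\{N,\lfloor B\rfloor\}$. Assign the types as evenly as possible, so that type $i$ has frequency $w_i\ge1/(2n)$. Let $\omega(x)=\|x\|^2/2$ for $\|x\|\le1$, and $\omega(x)=\|x\|-1/2$ otherwise. A loss of type $i$ is
$$\beta\Big(\frac{\langle u_{i,1},x\rangle+b}{nw_i}+b\,\omega(x)\Big).$$
It is convex and $3\beta$-Lipschitz, with smoothness $\beta b=5\epsilon\le L$. Its gradient involves only $x$ and $u_{i,1}$, so the simulation is exact.

The average loss is $\beta b\,(1-\langle x^*,x\rangle+\omega(x))$, which is at least $\beta b/2$. Every loss equals $\beta b/2$ at $x^*$, so $F^*=\beta b/2$.

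After at most $n/2$ requests, $\|\Pi_Vx^*\|\le1/\sqrt2+\sqrt\alpha\le3/4$. The output $x$ lies in $V$, so
$$\omega(x)-\langle x^*,x\rangle\ge\omega(x)-\tfrac34\|x\|\ge-\tfrac9{32}.$$
The error is at least $7\beta b/32>\epsilon$.

In both cases $nJ=\Omega(\min\{B,\ N+\sqrt{N\kappa}\})$. ∎

### 6.2 Discussion

For $G$-Lipschitz losses, the subgradient method attains $O(G^2R^2/\epsilon^2)$ black-box calls. The same count is available with the selective oracle. Compute a maximizing $q$ from the loss values and draw index $i$ with probability $q_i$, as in weight-proportional sampling [10]. Then $\nabla f_i(x)$ is an unbiased subgradient of norm at most $G$.

Together with Theorems 2, 3 and 6, this answers the question from Section 1. For $\kappa\ge5$ and $GR\ge15\epsilon$, the dimension-free black-box complexity of the maximum loss is
$$\tilde\Theta\Big(\min\Big\{\frac{G^2R^2}{\epsilon^2},\ N+\sqrt{\frac{NLR^2}\epsilon}\Big\}\Big).$$
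The same expression is the selective complexity of $F_Q$ for every $Q$ that contains the uniform distribution. In this model, the worst loss and the average loss require the same number of gradients, up to logarithmic factors.

## 7 Conclusion

We have determined the first-order complexity of minimizing a maximum of $N$ smooth convex losses, up to logarithmic factors. Gaussian cutting planes make the costs of nonsmoothness and curvature additive, and acceleration turns this into the optimal rate $\tilde O(N+\sqrt{N\kappa})$.

Four questions remain. First, our bounds differ by powers of $\Lambda$. Second, we do not know whether the factor $N^{3/4}$ in Corollary 5 is necessary. Third, we have not treated general constraint sets or unknown parameters. Finally, it would be useful to reach the same rate with a quadratic program per step in place of a Gaussian mean.

## References

[1] D. Bertsimas and S. Vempala. Solving convex programs by random walks. *J. ACM*, 2004.

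[2] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. *COLT*, 2021.

[3] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. *SODA*, 2024.

[4] D. Davis and L. Jiang. A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. *Found. Comput. Math.*, 2025.

[5] R. Frostig, R. Ge, S. Kakade, and A. Sidford. Un-regularizing: Approximate proximal point and faster stochastic algorithms for empirical risk minimization. *ICML*, 2015.

[6] R. Gilad-Bachrach, A. Navot, and N. Tishby. Bayes and Tukey meet at the center point. *COLT*, 2004.

[7] O. Güler. New proximal point algorithms for convex minimization. *SIAM J. Optim.*, 1992.

[8] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.

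[9] X. Y. Han and A. S. Lewis. Survey descent: A multipoint generalization of gradient descent for nonsmooth optimization. *SIAM J. Optim.*, 2023.

[10] R. Jagerman and M. de Rijke. Accelerated convergence for counterfactual learning to rank. *SIGIR*, 2020.

[11] A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.*, 1965; D. J. Newman. Location of the maximum on unimodal surfaces. *J. ACM*, 1965.

[12] H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.

[13] Z. Lin and Z. Zhang. Accelerated prox-level methods for unknown piecewise-smooth optimization, Parts I and II. Preprints, 2026. Part II: arXiv:2609.03251.

[14] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

[15] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 1965.

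[16] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[18] S. Scholtes. *Introduction to Piecewise Differentiable Equations*. Springer, 2012.

[19] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 1967.

[20] A. van der Vaart and H. van Zanten. Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.*, 2008.

[21] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[22] Z. Zhang and S. Sra. Linearly convergent algorithms for nonsmooth problems with unknown smooth pieces. Preprint, 2025.
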